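# The Least Privacy Budget of One Posterior Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single draw from a generalised Bayesian posterior can serve as a differentially private estimate. Jewson, Ghalebikesabi and Holmes proved this for the β-divergence posterior of a model with bounded density. We determine the least privacy budget at which one posterior draw can reach a prescribed accuracy in a regular model, with no bound on the density. If $I$ is the Fisher information, the covariance $I^{-1}+H^{-1}$ is attainable under $(\epsilon,0)$-differential privacy whenever $\epsilon\ge\kappa(H)$, where $\kappa$ is a variational constant of the model. A large-deviation converse shows that this threshold is exact. At the budget of the β-divergence posterior, our sampler replaces the sandwich term of its covariance by $I^{-1}$. In Gaussian linear regression the optimal variance inflation is $1+\sqrt{2\pi e}/\epsilon$. With a $q$-dimensional response, the optimal coefficient of $1/\epsilon$ grows like $2\sqrt{\pi q}$, whereas every β-divergence posterior has a coefficient above $eq$.

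## 1 Introduction

Estimates fitted to medical, financial or behavioural records can disclose information about the people behind them. Suppose a trusted curator holds records $D=(D_1,\dots,D_n)\in\mathcal Z^n$ and publishes an estimate $\tilde\theta(D)$ for a model $\{P_\theta:\theta\in\Theta\}$ with densities $f_\theta$. Differential privacy (DP) limits what the release reveals about any one record.

**Definition 1** (Differential privacy [9]). A randomised estimator is $\epsilon$-DP if $\mathbb P(\tilde\theta(D)\in A)\le e^\epsilon\,\mathbb P(\tilde\theta(D')\in A)$ for all measurable $A$ and all $D,D'$ differing in one record.

One posterior sampling (OPS) meets this requirement by making a single draw from a generalised posterior [4],
$$\Pi(d\omega\mid D)\propto\exp\Big\{-\sum_{i=1}^n\ell(D_i,\omega)\Big\}\,\pi(d\omega).\tag{1}$$
Jewson et al. [12] take $\omega=\theta$ and the β-divergence loss
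$$\ell^{(\beta)}(z,\theta)=-\frac{f_\theta(z)^{\beta-1}}{\beta-1}+\frac1\beta\int f_\theta^\beta ,\qquad \beta>1,$$
a method they call βD-Bayes. Their main theorem says that the draw is $2M^{\beta-1}/(\beta-1)$-DP if $f_\theta\le M$ for all $\theta$. Under regularity conditions the draw is also consistent. Its asymptotic covariance is
$$H_\beta^{-1}K_\beta H_\beta^{-1}+H_\beta^{-1},\tag{2}$$
where $H_\beta$ is the expected Hessian of the loss and $K_\beta$ is the covariance of its gradient.

This gives one trade-off between privacy and accuracy, for bounded densities. We find the best trade-off that an update of the form (1) allows.

**Contributions.**

- We construct a posterior whose draw has covariance $I^{-1}+H^{-1}$ at budget $\kappa(H)$ (Theorem 1).
- We show that no smaller budget gives the corresponding Gaussian tails (Theorem 2). Competitors may use latent variables, nonsmooth losses, priors depending on $n$, and post-processing, subject to a uniform law of large numbers.
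- For every $\beta$, the construction matches the privacy of βD-Bayes and lowers the first term of (2) to $I^{-1}$. It also covers unbounded densities, at every budget (Proposition 1).
- We compute $\kappa$ for linear regression (Proposition 2). With $q$ Gaussian responses, the accuracy of βD-Bayes needs only an $O(q^{-1/2})$ fraction of its budget.
- We give an explicit sampler that approaches this optimum without knowing the law of the features (Theorem 3).

## 2 Background and related work

**DP via likelihood-based posteriors.** Wang et al. [19] obtain pure DP by tempering a bounded log-likelihood. Minami et al. [14] allow convex Lipschitz losses and obtain approximate DP. Hu et al. [11] use contamination to avoid boundedness assumptions. Zhou and Liu [20] give sharper Rényi guarantees for ordinary posteriors. Their pure DP guarantee requires a bounded log-likelihood ratio, which Gaussian regression does not have.

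**The efficiency of OPS.** Foulds et al. [10] and Awan et al. [1] show that tempered posteriors and exponential mechanisms lose efficiency. Chen et al. [5] use limit theory for the exponential mechanism to build confidence regions. We know of no earlier result that identifies the best covariance over all losses in (1) under pure DP.

| OPS method | Restriction on the density | Variance inflation, $q$ Gaussian responses |
|---|---|---|
| Tempered likelihood [19] | bounded log-density | not applicable |
| βD-Bayes [12], any $\beta$ and temperature | bounded density | more than $1+eq/\epsilon$ |
| This paper | no bound | $1+\kappa_q/\epsilon$, with $\kappa_q\sim2\sqrt{\pi q}$ |

**Mechanisms other than OPS.** Subsample-and-aggregate [17] and the K-norm gradient mechanism [15] have asymptotically negligible privacy noise under their respective assumptions. They are not of the form (1), and our optimality claims concern OPS only.

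Our construction borrows Le Cam's one-step idea [18, §5.7]. McMillan et al. [13] use a private version of it, in which a pilot release is followed by a noisy clipped statistic. Here the pilot and its correction are two coordinates of one posterior draw, so they interact. That interaction is what limits the accuracy.

## 3 Anchored one-posterior sampling

**Generalised updating and the range of a loss.** Write $Ph=\int h\,dP$, $\ell_\omega=\ell(\cdot,\omega)$ and $|u|_A^2=u^\top Au$. Let $\hat P_n$ be the empirical measure.

**Definition 2** (Posterior sampler). A posterior sampler consists of a probability space $(\Omega,\pi)$, a bounded measurable loss $\ell$ on $\mathcal Z\times\Omega$, and a measurable map $g:\Omega\to\mathbb R^p$. These may depend on $n$ but not on the data. The sampler draws $\omega$ from (1) and releases $\tilde\theta=g(\omega)$.

Privacy is governed by the *range* of the loss,
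$$\operatorname{rg}(\ell)=\sup_{\omega,\omega'}\operatorname{osc}(\ell_\omega-\ell_{\omega'}),\qquad \operatorname{osc}h=\sup h-\inf h .$$
The following lemma is known; see [8, 20].

**Lemma 1** (Privacy from bounded range). A posterior sampler is $\operatorname{rg}(\ell)$-DP.

Accuracy requires a standard regularity condition.

**Condition 1** (Regular model). The set $\Theta\subseteq\mathbb R^p$ is open, and the densities are taken with respect to a σ-finite measure $\mu$. The map $\theta\mapsto\sqrt{f_\theta}\in L^2(\mu)$ is injective and continuously differentiable. The Fisher information $I_\theta$ is nonsingular.

A *field* is a continuous map from $\Theta$ to the positive definite matrices. For a loss indexed by parameter values, the *divergence* is
$$d(\theta,t)=P_\theta(\ell_t-\ell_\theta).$$

**Definition 3** (Price of curvature). Let $H$ be a field and let $\mathcal K\subset\Theta$ be compact. A family $(\ell_t)_{t\in\mathcal K}$ of bounded measurable functions *has curvature $H$ on $\mathcal K$* if, for some $r>0$,
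$$d(\theta,t)\ge\tfrac12\min\{|t-\theta|^2_{H_\theta},\,r\}\qquad\text{for all }\theta,t\in\mathcal K .\tag{3}$$
Let $\kappa_{\mathcal K}(H)$ be the infimum of $\operatorname{rg}(\ell)$ over such families, with oscillations taken up to $\mu$-null sets. Set $\kappa(H)=\sup_{\mathcal K}\kappa_{\mathcal K}(H)$.

Thus $\kappa(H)$ is the least range of a proper scoring rule with prescribed curvature. No smoothness in $t$ is required. The function $\kappa$ is monotone in $H$ and satisfies $\kappa(wH)=w\kappa(H)$ for $w>0$.

We measure accuracy both by the limit law and, following Bahadur [2], by the exponential rate of small errors.

**Definition 4** (Tail covariance). A sampler *has tail covariance $V$ on $\mathcal K$* if there is $a_0>0$ such that
$$\limsup_{n\to\infty}\frac1n\log\mathbb P_\theta\big(|\tilde\theta-\theta|_{V_\theta^{-1}}\ge a\big)\le-\frac{a^2}2\qquad\text{for all }\theta\in\mathcal K,\ 0<a\le a_0 .$$

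This is the rate of an estimator with law $N(\theta,V_\theta/n)$.

**DP one-posterior sampling.** Our latent variable is a pair $\omega=(t,\gamma)$. The *anchor* $t$ lies in a finite subset of $\Theta$, and the *correction* $\gamma$ lies in a small ball. The loss is
$$\tilde\ell(z;t,\gamma)=\ell_t(z)-\gamma^\top J_t\psi_t(z)+\tfrac12\gamma^\top J_t\gamma .\tag{4}$$
Here $\ell$ has curvature close to $H$, the field $J$ is slightly smaller than that curvature, and $\psi_t$ is a bounded approximation to the efficient influence function. The release is approximately $t+\gamma$.

The correction costs almost no privacy, because its ball is small. It nevertheless cancels the error of the anchor, so the inefficiency of $\ell$ does not reach the release. The curvature of $\ell$ must exceed $J$, since otherwise the correction term would reward wrong anchors.

**Theorem 1** (Privacy and accuracy of anchored sampling). Assume Condition 1. Let $H$ be a field, put $V=I^{-1}+H^{-1}$, and let $\epsilon>0$ satisfy $\epsilon\ge\kappa(H)$.

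1. For every compact $\mathcal K\subset\Theta$ and every $\alpha>1$, there is an $\epsilon$-DP posterior sampler with tail covariance $\alpha V$ on $\mathcal K$. Its loss, prior and release map do not depend on $n$.
2. There is an $\epsilon$-DP posterior sampler such that $\sqrt n(\tilde\theta-\theta)\Rightarrow N(0,V_\theta)$ under every $\theta\in\Theta$, uniformly on compact sets.

The converse needs two further conditions.

**Condition 2** (Kullback–Leibler expansion). The densities are positive, and $\mathrm{KL}(P_\theta\|P_{\theta+u})=\frac12|u|^2_{I_\theta}+o(|u|^2)$ locally uniformly in $\theta$.

**Condition 3** (Uniform law of large numbers). Under each $P_\theta$, the sampler's loss satisfies
$$U_n:=\operatorname*{ess\,sup}_{\omega,\omega'}\big|(\hat P_n-P_\theta)(\ell_\omega-\ell_{\omega'})\big|\to0\quad\text{in probability}.$$

Condition 3 holds for losses in a fixed bounded VC class, including those of Theorem 1(1). On a finite sample space it holds for every $\epsilon$-DP posterior sampler.

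**Theorem 2** (No smaller budget suffices). Assume Conditions 1 and 2, and let $V=I^{-1}+H^{-1}$ for a field $H$. Suppose that for every compact $\mathcal K$ and every $\alpha>1$, some $\epsilon$-DP posterior sampler satisfying Condition 3 has tail covariance $\alpha V$ on $\mathcal K$. Then $\epsilon\ge\kappa(H)$.

Taking $H=wI$ shows that, in this sense, the best uniform variance inflation over $I^{-1}$ is exactly
$$1+\kappa(I)/\epsilon .$$
The next result compares Theorem 1 with the guarantee of [12]. Let $s_\theta$ denote the score.

**Proposition 1** (Improvement over βD-Bayes). Assume Condition 1.

1. Suppose $f_\theta\le M$ for all $\theta$, and let $\beta>1$. Then $H_\beta=\int s_\theta s_\theta^\top f_\theta^\beta\,d\mu$ satisfies $\kappa(H_\beta)\le 2M^{\beta-1}/(\beta-1)$. At the budget of βD-Bayes, Theorem 1 therefore gives the covariance
$$I^{-1}+H_\beta^{-1}\ \preceq\ H_\beta^{-1}K_\beta H_\beta^{-1}+H_\beta^{-1}.$$
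Equality at $\theta$ requires $f_\theta^{\beta-1}s_\theta$ to be almost surely an affine function of $s_\theta$.
2. Whether or not the densities are bounded, for every $\epsilon>0$ there is a field $H$ with $\kappa(H)\le\epsilon$.

**OPS for classification and regression.** We now evaluate $\kappa$ in two cases.

**Example 1** (Binary labels). For the Bernoulli model on $(0,1)$, we have $\kappa(H)=\int_0^1H_\theta\,d\theta$. The upper bound comes from the classical proper loss $\ell_t(z)=\int_{1/2}^t(u-z)H_u\,du$; see [16]. For the lower bound, put $X(t)=\ell_t(0)-\ell_t(1)$. Then
$$(t-\theta)\{X(t)-X(\theta)\}=d(\theta,t)+d(t,\theta).$$
Apply (3) and sum the increments of $X$ along a fine grid.

The attainable variance functions are therefore those with $\int_0^1\{V_\theta-\theta(1-\theta)\}^{-1}d\theta\le\epsilon$. In this model βD-Bayes lies on the frontier. In Gaussian regression it does not.

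**Proposition 2** (The constant for linear regression). Let $y=\theta^\top x+v$ with $\theta\in\Theta=\mathbb R^{k\times q}$. Let $x$ have any fixed law with $\mathbb Exx^\top$ finite and nonsingular. Let $v$ be independent of $x$, with a radial, radially strictly decreasing $C^2$ density $\varphi$ whose first and second derivatives are integrable. Suppose the Laplacian $\Delta\varphi$ is nonpositive on a centred ball $B$ and nonnegative outside it. For the field $|u|_H^2=\mathbb E|u^\top x|^2$,
$$\kappa(H)=\frac{4q}{\|\Delta\varphi\|_1}.$$
The infimum is approached by multiples of the window loss $\mathbf 1\{y-t^\top x\notin B\}$.

Minimising the window loss alone gives Chernoff's mode estimator [7], which converges only at rate $n^{-1/3}$. It becomes optimal here because (4) removes the error of the anchor.

**Example 2** (Gaussian regression). For $v\sim N(0,\mathrm{Id}_q)$, Conditions 1 and 2 hold and the field of Proposition 2 is $I$. Let $p_q$ be the $\chi^2_q$ density. Since $\Delta\varphi=(|v|^2-q)\varphi$ and $\{2u\,p_q(u)\}'=(q-u)p_q(u)$, we have $\|\Delta\varphi\|_1=4q\,p_q(q)$. Hence
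$$\kappa(I)=\kappa_q:=\frac1{p_q(q)},\qquad \kappa_1=\sqrt{2\pi e},\qquad\kappa_2=2e,\qquad\kappa_q\sim2\sqrt{\pi q}.$$

For comparison, allow βD-Bayes a free temperature as well as a free $\beta$. At budget $\epsilon$ its loss is $-\frac\epsilon2\exp\{-(\beta-1)|y-t^\top x|^2/2\}$, up to an additive constant. Gaussian integration shows that (2) equals $I^{-1}$ times
$$\Big(\frac{\beta^2}{2\beta-1}\Big)^{q/2+1}+\frac{2\beta^{q/2+1}}{(\beta-1)\,\epsilon}.$$
The first term exceeds 1. The second is minimised at $\beta=1+2/q$, where it equals $c_q/\epsilon$ with $c_q=q(1+2/q)^{q/2+1}>eq$.

So anchored sampling at budget $\epsilon\kappa_q/c_q$ is more accurate than every βD-Bayes draw at budget $\epsilon$. The ratio $\kappa_q/c_q$ is about $0.80$ for $q=1$ and is asymptotic to $2\sqrt\pi/(e\sqrt q)$.

## 4 An explicit sampler for unknown feature laws

The sampler of Theorem 1 uses the full model for a record, which in regression includes the law of the features. When $H$ is a multiple of $I$, the conditional likelihood can supply the correction instead.

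In this section $f_\theta(z)>0$ is the conditional density of $y$ given $x$. Fix a loss $\ell$ with values in $[0,b]$, constants $w,\eta>0$, and a prior $\pi_0$ on $\Theta$ with a continuous positive density. Put
$$\mathcal T_n=\Theta\cap n^{-1}\mathbb Z^p\cap[-n,n]^p,\qquad\eta_n=\eta/\log(n+2).$$
Let $\Omega$ consist of the pairs $(t,\theta)\in\mathcal T_n\times\Theta$ with $|\theta-t|\le n^{-1/5}$. Give it the prior proportional to counting measure times $\pi_0$. Use the loss
$$\tilde\ell(z;t,\theta)=\ell_t(z)-\Big[w\log\frac{f_\theta(z)}{f_t(z)}\Big]_{-\eta_n}^{\eta_n},\tag{5}$$
where the brackets denote clipping, and release $\theta$.

**Theorem 3** (Recovering the tempered posterior). The sampler (5) is $(2b+4\eta)$-DP. Let the data have parameter $\theta_0$ and any feature law, and compute $d$ and $\mathrm{KL}$ under that law. Suppose there are a ball $U\subset\Theta$ centred at $\theta_0$ and constants $w'>w$ and $c,C>0$ such that:

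1. $|\log f_\theta-\log f_t|\le F\,|\theta-t|$ for $\theta,t\in U$, with $P_{\theta_0}F^6<\infty$;
2. $c|t-\theta_0|^2\le w'\,\mathrm{KL}(P_{\theta_0}\|P_t)\le d(\theta_0,t)\le C|t-\theta_0|$ for $t\in U$;
3. $\inf_{t\notin U}d(\theta_0,t)>0$.

Then the total variation distance between the posterior of $\theta$ and the law proportional to $\mathbf 1_U(\theta)\prod_if_\theta(D_i)^w\,\pi_0(d\theta)$ tends to zero in probability.

In Example 2, take $\ell_t=b\,\mathbf 1\{|y-t^\top x|^2>q\}$. Assumption 1 holds if $\mathbb E|x|^{12}<\infty$. Assumptions 2 and 3 hold for every $w<2b/\kappa_q$, by Appendix A.6. The tempered likelihood is Gaussian around the least squares estimate, so
$$\sqrt n(\tilde\theta-\theta_0)\Rightarrow N\big(0,(1+1/w)I^{-1}\big).$$
At budget $\epsilon$, any $w<\epsilon/\kappa_q$ is available. In particular, with a scalar response and $\epsilon>\sqrt{2\pi e}$, the private release is asymptotically a draw from the ordinary Bayesian posterior.

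## 5 Discussion

The two terms of (2) have different origins. The sandwich term can be reduced to $I^{-1}$ at a vanishing cost in privacy. The posterior spread $H^{-1}$ cannot be removed, and its exact price is $\kappa(H)$.

Three limitations remain. First, privacy holds for all data sets, but our accuracy results assume a correctly specified model, whereas [12] also describes the limit under misspecification. Second, Theorem 2 concerns tail covariance and uses Condition 3; we do not prove a converse from convergence in law alone. Third, as in [12], the guarantees are for exact draws, and we give no algorithm that is polynomial in $p$.

## Appendix A. Proofs

### A.1 Notation and standard facts

The constants $c,C>0$ may change from line to line and never depend on $n$.

Under Condition 1, $I$ is continuous, $P_\theta s_\theta=0$, and $\theta\mapsto f_\theta\in L^1(\mu)$ is continuously differentiable with derivative $s_\theta f_\theta$ [3, §2.1]. In particular, $\theta\mapsto P_\theta\phi$ is $C^1$ for bounded $\phi$, with derivative $P_\theta\phi s_\theta^\top$.

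We use the following criterion several times.

> **(∗)** Suppose that $d(\theta,t)\ge(\frac12-o(1))|t-\theta|^2_{H_\theta}$ as $|t-\theta|\to0$, uniformly on $\mathcal K$. Suppose also that $d$ is bounded away from zero on $\{\theta,t\in\mathcal K:|t-\theta|\ge u\}$ for each $u>0$. Then $\kappa_{\mathcal K}(H)\le\operatorname{rg}(\ell)$.

Indeed, for each $\lambda<1$, inequality (3) holds for $\lambda H$ with a small enough $r$. Now let $\lambda\uparrow1$.

### A.2 Proof of Lemma 1

Let $D$ contain $z$ where $D'$ contains $z'$, and put $X(\omega)=\ell_\omega(z')-\ell_\omega(z)$. The log-ratio of the two posterior densities is $X(\omega)-\log\int e^X\,d\Pi(\cdot\mid D')$. Both terms lie in $[\inf X,\sup X]$, an interval of length at most $\operatorname{rg}(\ell)$. ∎

### A.3 Proof of Theorem 1

Fix $\mathcal K$ and $\lambda\in(0,1)$. Since $\kappa_{\mathcal K}(\lambda H)<\epsilon$, there is a loss $\ell$ with curvature $\lambda H$ on $\mathcal K$ and $\operatorname{rg}(\ell)<\epsilon$. Put $J=\lambda^2H$. We choose, in this order, a statistic $\phi$, a radius $\delta$, a tolerance $\rho$ and a net $\mathcal T$. All estimates are uniform over $\theta,t\in\mathcal K$.

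**Step 1: a bounded, nearly efficient statistic.** There are a bounded vector-valued function $\phi$, with mean $m(\theta)=P_\theta\phi$, and matrices $A_t$ continuous in $t\in\mathcal K$, such that
$$A_t\dot m(t)=\mathrm{Id},\qquad I_t^{-1}\preceq\operatorname{Cov}_t(A_t\phi)\preceq\lambda^{-1}I_t^{-1}.\tag{6}$$

To see this, truncate the score at a point $t_j$ at a high level, and call the result $\phi_j$, with mean function $m_j$. At $t=t_j$, the matrix $\dot m_j(t)$ is invertible and $\operatorname{Cov}_t(\dot m_j(t)^{-1}\phi_j)\prec\lambda^{-1}I_t^{-1}$. By continuity the same holds for $t$ near $t_j$.

Cover $\mathcal K$ by finitely many such neighbourhoods, with a partition of unity $(\chi_j)$. Stack the $\phi_j$ into $\phi$ and set $A_t\phi=\sum_j\chi_j(t)\dot m_j(t)^{-1}\phi_j$. Convexity of variance gives the upper bound in (6). The lower bound follows from $\operatorname{Cov}_t(A_t\phi,s_t)=\mathrm{Id}$ by Cauchy–Schwarz.

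Put $\psi_t=A_t\{\phi-m(t)\}$ and $\Psi_t(\theta)=P_\theta\psi_t$. Then $\Psi_t(t)=0$, and $\dot\Psi_t(\theta)\to\mathrm{Id}$ as $|\theta-t|\to0$.

**Step 2: the sampler and its privacy.** Take $\delta$ so small that the ball of radius $2\delta$ about each $t\in\mathcal K$ lies in $\Theta$ and $\|\dot\Psi_t-\mathrm{Id}\|\le\frac12$ on it. The restriction of $\Psi_t$ to this ball has an inverse on $\{|\gamma|<\delta\}$, with $|\Psi_t^{-1}(\gamma)-t|\le2|\gamma|$.

For a finite set $\mathcal T\subset\mathcal K$, let $\Omega=\mathcal T\times\{|\gamma|<\delta\}$. Use the uniform prior, the loss (4), and the release map $g(t,\gamma)=\Psi_t^{-1}(\gamma)$.

As $\mathcal T$ is finite, the range bound for $(\ell_t)_{t\in\mathcal T}$ holds outside a single null set of records. On that set, give every $\ell_t$ the value it takes at one fixed record outside it. Then $\operatorname{rg}(\tilde\ell)\le\operatorname{rg}(\ell)+C\delta$ with no exceptional records, and $C$ does not depend on $\mathcal T$ or $\delta$. For small $\delta$, Lemma 1 gives $\epsilon$-DP.

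**Step 3: localisation.** The population excess loss $R_\theta(t,\gamma)=P_\theta\{\tilde\ell(\cdot;t,\gamma)-\ell_\theta\}$ is
$$R_\theta(t,\gamma)=d(\theta,t)-\tfrac12|\Psi_t(\theta)|^2_{J_t}+\tfrac12|\gamma-\Psi_t(\theta)|^2_{J_t}.$$
For small $|t-\theta|$, the first two terms together are at least $\frac12(\lambda-\lambda^2-o(1))|t-\theta|^2_{H_\theta}$. So there is $r_1>0$, independent of $\delta$, such that $R_\theta\ge c(|t-\theta|^2+|\gamma|^2)$ when $|t-\theta|\le r_1$.

When $|t-\theta|>r_1$, the divergence is bounded away from zero and $R_\theta\ge d(\theta,t)-C\delta$. After decreasing $\delta$, we therefore have a constant $c_0>0$ with
$$R_\theta(t,\gamma)\ge c_0(|t-\theta|^2+|\gamma|^2)\qquad(\theta,t\in\mathcal K,\ |\gamma|<\delta).$$

In the other direction,
$$R_\theta(t,0)\le d(\theta,t)+d(t,\theta)=(P_\theta-P_t)(\ell_t-\ell_\theta)\le\epsilon\,\mathrm{TV}(P_\theta,P_t).$$
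Given $\rho>0$, choose $\mathcal T$ so fine that $\min_{t\in\mathcal T}R_\theta(t,0)\le c_0\rho^2/4$ for every $\theta\in\mathcal K$. Then $R_\theta\le c_0\rho^2/2$ on a set whose prior mass is bounded below.

Apply Hoeffding's inequality to $\phi$ and the finitely many $\ell_t$. With probability at least $1-Ce^{-cn}$, it gives $\sup_\omega|(\hat P_n-P_\theta)\tilde\ell_\omega|\le c_0\rho^2/8$. On that event the posterior mass of $\{R_\theta\ge c_0\rho^2\}$ is at most $Ce^{-nc_0\rho^2/4}$. Hence the draw satisfies
$$\mathbb P_\theta(|t-\theta|>\rho\ \text{ or }\ |\gamma|>\rho)\le Ce^{-cn}.\tag{7}$$

**Step 4: the error of the release.** Let $\xi=\hat P_n\phi-m(\theta)$. Given $D$ and $t$, the correction has the law $N(\Psi_t(\theta)+A_t\xi,(nJ_t)^{-1})$ conditioned on $|\gamma|<\delta$. We may thus take $Z\sim N(0,\mathrm{Id}/n)$ independent of $(D,t)$ and set
$$\gamma=\Psi_t(\theta)+A_t\xi+J_t^{-1/2}Z,$$
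redrawing only if this point falls outside the ball. Take $\rho$ small compared with $\delta$. By (7) and the tails of $\xi$ and $Z$, a redraw has probability at most $Ce^{-cn}$.

Outside these exceptional events,
$$\Psi_t(\tilde\theta)-\Psi_t(\theta)=A_t\xi+J_t^{-1/2}Z,$$
and both $\theta$ and $\tilde\theta$ lie within $2\rho$ of $t$. Uniform continuity of $\dot\Psi$, $A$ and $J$ gives
$$|\tilde\theta-\theta-Y|\le\zeta\,(|\xi|+|Z|),\qquad Y=A_\theta\xi+J_\theta^{-1/2}Z,\tag{8}$$
where $\zeta\to0$ as $\rho\to0$.

The vector $Y$ is distributed as a mean of $n$ i.i.d. centred vectors, each the sum of a bounded vector and an independent Gaussian. By (6), their covariance lies between $V_\theta$ and $\lambda^{-2}V_\theta$.

**Step 5: part 1.** Let $|u|_{V_\theta}=1$. The cumulant generating function of a summand of $u^\top Y$ is at most $\tau^2/(2\lambda^2)+C|\tau|^3$ for small $\tau$. Chernoff's bound gives $\mathbb P(u^\top Y\ge a)\le\exp\{-n(\lambda^2a^2/2-Ca^3)\}$ for small $a$.

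The event $|Y|_{V_\theta^{-1}}\ge\lambda a$ is covered by finitely many events of the form $u^\top Y\ge\lambda^2a$. Its probability is therefore at most $C\exp\{-n(\lambda^6a^2/2-Ca^3)\}$.

The remainder in (8) exceeds $(1-\lambda)a$ in the same norm with probability at most $C\exp\{-cn(1-\lambda)^2a^2/\zeta^2\}$, where $c$ does not depend on $\rho$. Fix $\rho$ so that this is at most $Ce^{-na^2}$. The exceptional events have an exponential rate that does not depend on $a$.

For all small $a$, the total rate is thus at least $\lambda^7a^2/2$. The sampler has tail covariance $\lambda^{-7}V$, and we take $\lambda^{-7}=\alpha$.

**Step 6: part 2.** Let the compact sets $\mathcal K_j$ increase, with interiors covering $\Theta$. The central limit theorem for $\sqrt nY$ is uniform on $\mathcal K_j$, because third moments are uniformly bounded. Also $\sqrt n\,\mathbb E(|\xi|+|Z|)\le C$.

Choose $\lambda$ close to 1 and then $\zeta$ small. By (8), we obtain an $\epsilon$-DP sampler for which the law of $\sqrt n(\tilde\theta-\theta)$ is within $1/j$ of $N(0,V_\theta)$ in bounded-Lipschitz distance, for all $\theta\in\mathcal K_j$ and all $n\ge n_j$. Take $n_j$ strictly increasing and use the $j$th sampler when $n_j\le n<n_{j+1}$. ∎

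### A.4 Proof of Theorem 2

Fix a compact set $\mathcal K$, a compact neighbourhood $\mathcal K'\subset\Theta$ of it, and $\alpha>1$. Take a sampler as in the theorem, with tail covariance $W=\alpha V$ on $\mathcal K'$. From it we extract a loss on $\mathcal K$ with range at most $\epsilon$ and curvature close to $H$. Dependence on $n$ is mostly suppressed.

**Step 1: normalisation.** Subtract $\int\ell(z,\omega)\,\pi(d\omega)$ from the loss. This does not change the posterior. For fixed $z,z'$, the function $X(\omega)=\ell_\omega(z)-\ell_\omega(z')$ now has prior mean zero. By privacy it is almost everywhere within $\epsilon$ of a constant, so $|X|\le2\epsilon$ almost everywhere. All posteriors are equivalent to $\pi$, and by Fubini's theorem these null sets play no role below.

Define
$$F(\theta)=-\frac1n\log\int e^{-nP_\theta\ell_\omega}\,\pi(d\omega),\qquad\Pi_\theta(d\omega)=e^{-nP_\theta\ell_\omega+nF(\theta)}\,\pi(d\omega).$$
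Then $|F(\theta)-F(t)|\le2\epsilon$. With $U_n$ computed at $\theta$, we have $|(\hat P_n-P_\theta)\ell_\omega|\le U_n$, and so
$$e^{-2nU_n}\,\Pi_\theta\le\Pi(\cdot\mid D)\le e^{2nU_n}\,\Pi_\theta .\tag{9}$$

**Step 2: a loss with range at most $\epsilon$.** Fix $t\in\mathcal K$ and put $h_\omega=\ell_\omega-P_t\ell_\omega$, so that $|h_\omega|\le2\epsilon$. For a list $E$ of $n-1$ records, define the probability measure $\nu_E$ and the function $L_E$ by
$$\nu_E(d\omega)\propto e^{-\sum_ih_\omega(E_i)}\,\Pi_t(d\omega),\qquad L_E(z)=-\log\int e^{-h_\omega(z)}\,\nu_E(d\omega).$$
Then $|L_E|\le2\epsilon$ and
$$\Pi(d\omega\mid E,z)=e^{L_E(z)-h_\omega(z)}\,\nu_E(d\omega).\tag{10}$$
Let $\nu_t$ and $L_t$ be the means of $\nu_E$ and $L_E$ over $E\sim P_t^{n-1}$.

By (10) and privacy, $L_E(z)-L_E(z')$ is within $\epsilon$ of $X(\omega)$ for almost every $\omega$. It also equals $-\log\int e^{-X}d\Pi(\cdot\mid E,z')$, so it lies between the essential infimum and supremum of $X$. Any two such differences, for any lists and any values of $t$, are therefore within $\epsilon$ of each other. Averaging gives
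$$\operatorname{osc}(L_t-L_{t'})\le\epsilon .\tag{11}$$

**Step 3: $L_t$ is nearly a posterior mean.** Jensen's inequality and (10) give
$$\int h_\omega(z)\,\Pi(d\omega\mid E,z)\ \le\ L_E(z)\ \le\ \int h_\omega(z)\,\nu_E(d\omega).$$
Average over $D=(E,z)\sim P_t^n$. The right side has mean zero. By exchangeability the left side has mean $\mathbb E\int\hat P_nh_\omega\,\Pi(d\omega\mid D)$. This is at most $\mathbb E\min(U_n,2\epsilon)$ in absolute value, and so tends to zero.

It follows that $P_tL_t\to0$, and that the nonnegative function $\int h_\omega\,d\nu_t-L_t$ tends to zero in $L^1(P_t)$. This function is uniformly bounded and $P_\theta\ll P_t$. Hence, for each $\theta$,
$$\int P_\theta h_\omega\,\nu_t(d\omega)=P_\theta L_t+o(1).\tag{12}$$

Fix $t_0\in\mathcal K$ and define $\ell^{(n)}_t=L_t+F(t)-F(t_0)$. These functions are uniformly bounded. By (11) their range is at most $\epsilon$. Their divergence is
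$$d_n(\theta,t)=P_\theta L_t+F(t)-F(\theta)+o(1).$$

**Step 4: a small divergence forces errors.** Let $N$ be a neighbourhood of $t$, and put $A=g^{-1}(N)$. The sampler is consistent at $t$, and $\nu_E\le e^{4\epsilon}\,\Pi(\cdot\mid E,z)$ by (10). Thus $\nu_t(A)\to1$.

Choose $\eta_n\to0$ with $P_t^n(U_n>\eta_n)\to0$, and set
$$\nu'=\mathbb E\big[\nu_E(\,\cdot\cap A)\,\mathbf 1\{U_n(E,z)\le\eta_n\}\big].$$
This measure is supported on $A$, is dominated by $\nu_t$, and has mass tending to 1. By (9) it also satisfies $\nu'\le e^{o(n)}\Pi_t$. Jensen's inequality for the normalised $\nu'$, together with (12), yields
$$\Pi_\theta(A)=\int_Ae^{-n\{P_\theta h_\omega+F(t)-F(\theta)\}}\,\Pi_t(d\omega)\ge e^{-n\,d_n(\theta,t)-o(n)} .$$
By (9), a bound of the same form holds for $\Pi(A\mid D)$ on an event whose $P_\theta^n$-probability tends to 1.

We now use Bahadur's change of measure. By the law of large numbers for the log-likelihood ratio, that event has $P_\vartheta^n$-probability at least $\exp\{-n\,\mathrm{KL}(P_\theta\|P_\vartheta)-o(n)\}$. Therefore
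$$\mathbb P_\vartheta(\tilde\theta\in N)\ge\exp\big[-n\{\mathrm{KL}(P_\theta\|P_\vartheta)+d_n(\theta,t)+o(1)\}\big].$$

Let $\ell_t^*$ be the weak-* limit of $\ell_t^{(n)}$ in $L^\infty(\mu)$ along one fixed free ultrafilter. Its range, up to null sets, is at most $\epsilon$. Its divergence $d$ is the ultrafilter limit of $d_n$. Compare the last display with Definition 4 and shrink $N$. For $\theta,t\in\mathcal K$ and $\vartheta\in\mathcal K'$ we obtain
$$\mathrm{KL}(P_\theta\|P_\vartheta)+d(\theta,t)\ge\tfrac12\min\{|t-\vartheta|^2_{W_\vartheta^{-1}},\,a_0^2\}.\tag{13}$$

**Step 5: curvature.** Taking $\vartheta=\theta$ in (13) gives the separation required in (∗).

Put $H'=(W-I^{-1})^{-1}$. For small $u=t-\theta$, take $\vartheta=\theta-I_\theta^{-1}H'_\theta u$, which lies in $\mathcal K'$. Then $t-\vartheta=W_\theta H_\theta'u$. Condition 2 and (13) give, uniformly on $\mathcal K$,
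$$d(\theta,t)\ge\tfrac12u^\top H'_\theta(W_\theta-I_\theta^{-1})H'_\theta u-o(|u|^2)=\tfrac12|u|^2_{H'_\theta}-o(|u|^2).$$
By (∗), $\kappa_{\mathcal K}(H')\le\epsilon$. As $\alpha\downarrow1$, the field $H'$ tends to $H$ uniformly on $\mathcal K$. Monotonicity and homogeneity give $\kappa_{\mathcal K}(H)\le\epsilon$, and $\mathcal K$ was arbitrary. ∎

### A.5 Proof of Proposition 1

**Part 1.** The part of $\ell^{(\beta)}$ that depends on the record takes values in an interval of length $M^{\beta-1}/(\beta-1)$. The range is at most twice this. The divergence is $d(\theta,t)=\int Q(f_\theta,f_t)\,d\mu$, where
$$Q(a,b)=\int_b^a(a-x)\,x^{\beta-2}\,dx\ge0 .$$
By Fatou's lemma, $d$ is lower semicontinuous. It is positive off the diagonal, so the separation in (∗) holds. The matrix $H_\beta$ is positive definite. It is continuous because $\theta\mapsto s_\theta\sqrt{f_\theta}$ is continuous in $L^2(\mu)$ and $f_\theta\le M$.

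Suppose $\theta_j,t_j\to\theta$ and $(t_j-\theta_j)/|t_j-\theta_j|\to u$. Along a subsequence, $f_{\theta_j}$ and $f_{t_j}$ tend to $f_\theta$ almost everywhere, and $(f_{t_j}-f_{\theta_j})/|t_j-\theta_j|$ tends to $u^\top s_\theta f_\theta$ almost everywhere. On $\{f_\theta>0\}$,
$$Q(f_{\theta_j},f_{t_j})/|t_j-\theta_j|^2\to\tfrac12(u^\top s_\theta)^2f_\theta^\beta .$$
Fatou's lemma and compactness give the local bound in (∗). This proves the bound on $\kappa(H_\beta)$.

Finally, $K_\beta=\operatorname{Cov}_\theta(f_\theta^{\beta-1}s_\theta)$ and $H_\beta=\operatorname{Cov}_\theta(f_\theta^{\beta-1}s_\theta,s_\theta)$. Hence
$$H_\beta^{-1}K_\beta H_\beta^{-1}-I^{-1}=\operatorname{Cov}_\theta\big(H_\beta^{-1}f_\theta^{\beta-1}s_\theta-I^{-1}s_\theta\big)\succeq0,$$
which also gives the condition for equality.

**Part 2.** The closed linear span of the densities in $L^1(\mu)$ is separable. So there are functions $\phi_j:\mathcal Z\to[0,1]$, $j\ge1$, whose integrals separate its points. Use a kernel score, as in [6]:
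$$\ell_t(z)=\frac\epsilon2\sum_j2^{-j}\{\phi_j(z)-P_t\phi_j\}^2 .$$
Only the cross terms contribute to its range, which is at most $\epsilon$. Its divergence is $\frac\epsilon2\sum_j2^{-j}(P_\theta\phi_j-P_t\phi_j)^2$, which is continuous and positive off the diagonal. Criterion (∗) holds with
$$H_\theta=\epsilon\sum_j2^{-j}(P_\theta\phi_js_\theta)(P_\theta\phi_js_\theta)^\top .$$
This matrix is continuous in $\theta$. It is positive definite because $u^\top s_\theta f_\theta$ is a nonzero element of the span for each $u\ne0$. ∎

### A.6 Proof of Proposition 2

After a linear change of coordinates, $\mathbb Exx^\top=\mathrm{Id}$. Then $H=\mathrm{Id}$, $\mathbb E|x|^2=k$ and $p=kq$. Let $\mu$ be the law of $x$ times Lebesgue measure, and put $S=\|\Delta\varphi\|_1$. The positive and negative parts of $\Delta\varphi$ are even, and each has mass $S/2$.

**Upper bound.** The loss $b\,\mathbf 1\{y-t^\top x\notin B\}$ has range at most $2b$. Its divergence is $b\,\mathbb E\,G((t-\theta)^\top x)$, where
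$$G(a)=\int_B\{\varphi(v)-\varphi(v+a)\}\,dv .$$
By radial symmetry, $\nabla G(0)=0$ and $\nabla^2G(0)=-q^{-1}\big(\int_B\Delta\varphi\big)\mathrm{Id}=\frac S{2q}\mathrm{Id}$.

Since $\varphi$ is strictly decreasing in the radius, $G(a)>0$ for $a\neq0$. Also $G$ has a positive limit at infinity. Thus $G(a)$ lies between two positive multiples of $\min(|a|^2,1)$. It follows that $d$ is bounded away from zero whenever $|t-\theta|$ is. By dominated convergence,
$$d(\theta,t)=\frac{bS}{4q}\,|t-\theta|^2(1+o(1))\qquad\text{as }|t-\theta|\to0.$$
Taking $b=2q/S$ in (∗) gives $\kappa(H)\le4q/S$.

**Lower bound.** Let $\ell$ have curvature $\mathrm{Id}$ on $\mathcal K=[0,N]^p$ and finite range $R$. Consider the grid $\{0,\tau,\dots,N-\tau\}^p$ with $\tau=N/m$ and $m$ large. As in A.3, we may assume that the range bound holds at every record for grid parameters.

For adjacent grid points, (3) gives
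$$\tau^2\le d(\theta,t)+d(t,\theta)=\int(f_\theta-f_t)(\ell_t-\ell_\theta)\,d\mu .$$
Neither the last integral nor the range changes if we add to $\ell$ a function of $z$ alone or of $t$ alone. We may therefore assume $|\ell|\le R$. Summing over adjacent pairs gives
$$p(m-1)m^{p-1}\tau^2\le\sum_\theta\int\ell_\theta\sum_{t\sim\theta}(f_t-f_\theta)\,d\mu .$$

At interior points, the inner sum is $\tau^2|x|^2\Delta\varphi(y-\theta^\top x)+o(\tau^2)$ in $L^1(\mu)$, uniformly in $\theta$. There are at most $2pm^{p-1}$ boundary points, and at each the inner sum is $O(\tau)$ in $L^1(\mu)$.

Extend the grid loss to $\mathcal K$ by making it constant in $t$ on each grid cell, and define
$$\bar\ell(x,v)=N^{-p}\int_{\mathcal K}\ell_t(x,t^\top x+v)\,dt .$$
Divide the summed inequality by $m^p\tau^2$ and use continuity of translation in $L^1$. As $m\to\infty$,
$$p\le\mathbb E\Big[|x|^2\int\bar\ell(x,v)\,\Delta\varphi(v)\,dv\Big]+\frac{CR}N+o(1).\tag{14}$$

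Now fix $x\ne0$ and $v,v'$. The two records with feature $x$ and residuals $v,v'$ at $t$ have residuals $-v',-v$ at $t'=t+x(v+v')^\top/|x|^2$. Apply the range bound to these two records and the parameters $t,t'$. Average over $t$, using $|\ell|\le R$ for the values where a shifted parameter leaves $\mathcal K$. This gives
$$\bar\ell(x,v)+\bar\ell(x,-v)-\bar\ell(x,v')-\bar\ell(x,-v')\le R+CR\min\Big\{1,\frac{|v+v'|}{N|x|}\Big\}.$$

Integrate against $(\Delta\varphi)_+(v)\,(\Delta\varphi)_-(v')$. The left side becomes $S\int\bar\ell\,\Delta\varphi$, and the first term on the right becomes $RS^2/4$. Insert this in (14) and let $m\to\infty$. By dominated convergence,
$$kq\le R\,(kS/4+\zeta_N),$$
where $\zeta_N\to0$ as $N\to\infty$ and $\zeta_N$ does not depend on $\ell$. Hence $\kappa(H)\ge4q/S$. ∎

### A.7 Proof of Theorem 3

The two terms of (5) have ranges at most $2b$ and $4\eta$, so Lemma 1 gives the privacy claim.

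Write $d(t)=d(\theta_0,t)$, $\mathrm{KL}(t)=\mathrm{KL}(P_{\theta_0}\|P_t)$ and $e_n=\sqrt{n\log n}$. The set $\mathcal T_n$ has polynomially many points, so Hoeffding's inequality gives
$$\sum_i\{\ell_t(D_i)-\ell_{\theta_0}(D_i)\}=n\,d(t)+O_P(e_n)\qquad\text{uniformly on }\mathcal T_n.$$
A class indexed by a bounded Euclidean set, and Lipschitz in the index with a square-integrable constant, is Donsker [18, Example 19.7]. Hence
$$\sum_i\log\frac{f_{\theta_0}(D_i)}{f_\theta(D_i)}=n\,\mathrm{KL}(\theta)+O_P(\sqrt n)\qquad\text{uniformly on }U.$$

Also $\max_iF(D_i)=O_P(n^{1/6})$ and $n^{1/6-1/5}=o(\eta_n)$. With probability tending to one, no observed term of (5) is clipped for any $(t,\theta)\in\Omega\cap U^2$. On $U^2$, the posterior weight is then proportional to
$$\mathbf 1\{|\theta-t|\le n^{-1/5}\}\,W_1(t)\,W_2(\theta),$$
where
$$W_2(\theta)=\prod_i\Big\{\frac{f_\theta(D_i)}{f_{\theta_0}(D_i)}\Big\}^w,\qquad W_1(t)=\frac{\exp\big[-\sum_i\{\ell_t(D_i)-\ell_{\theta_0}(D_i)\}\big]}{W_2(t)}.$$
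Uniformly,
$$\log W_2=-nw\,\mathrm{KL}+O_P(e_n),\qquad\log W_1=-n(d-w\,\mathrm{KL})+O_P(e_n).$$

By assumption 2, both $w\,\mathrm{KL}$ and $d-w\,\mathrm{KL}$ lie between $c|t-\theta_0|^2$ and $C|t-\theta_0|$ on $U$. Consider the measure with weights $W_1$ on $\mathcal T_n\cap U$, and the measure $W_2\,d\pi_0$ on $U$. Each has total mass at least $e^{-O_P(e_n)}$, from points within $O(1/n)$ of $\theta_0$. Each has mass at most $e^{-cn^{3/5}+O_P(e_n)}$ outside the ball of radius $n^{-1/5}/2$ about $\theta_0$.

Since $e_n=o(n^{3/5})$, both normalised measures concentrate on that ball. The indicator therefore equals one on a set of probability $1-o_P(1)$ under their product.

It remains to treat the pairs in $\Omega\setminus U^2$. For large $n$, their anchors lie outside a fixed neighbourhood of $\theta_0$, where $d\ge c$ by assumptions 2 and 3. In the same normalisation, their total weight is at most $\exp\{-n(c-\eta_n)+O_P(e_n)\}$, which is negligible.

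The joint posterior is thus within $o_P(1)$ in total variation of the product of the two normalised measures. The second marginal of that product is the law in the statement. ∎
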